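\documentclass[a4paper]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short proof of the error estimate\\for multiresolution optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MR/OPT strategy minimizes a function of many variables by solving
auxiliary problems of increasing size, built from Harten's Multiresolution
Framework (MRF). For smooth convex problems, Donat and L\'opez-Ure\~na proved
that the distance between two of the resulting \emph{sub-optimal solutions} is
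bounded by the detail coefficients of the levels that separate them. We give a
one-paragraph proof of their theorem, using Rolle's theorem once and
H\"older's inequality once. It applies to every linear MRF and includes the
finest level. Its constant is explicit, is never larger than the original one,
and is attained for suitable quadratic problems. The convergence rates for
smooth solutions follow as a corollary.
\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation} \label{eq:problem}
z_{\min}=\argmin\{F(z),\ z\in\R^N\},
\end{equation}
where $N$ is so large that a general purpose optimizer becomes expensive. The
MR/OPT strategy \cite{DL22} corrects an initial guess $z^{L,0}$ at the
resolution levels $k=0,1,\dots,L$, from coarse to fine. Level $k$ produces a
\emph{sub-optimal solution} $z^{L,k+1}$, which is the starting point for the
next level. The strategy pays off when these starting points are accurate.

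The main theoretical result of Donat and L\'opez-Ure\~na
\cite[Theorem~1]{DL22} measures this accuracy. If $F$ is $\cC^2$ and coercive,
with a positive definite Hessian, then
\begin{equation} \label{eq:main}
\|z^{L,k+1}-z^{L,\ell+1}\|_\infty\le C\,
\big\|\big(d^{\ell}(z^{L,k+1}-z^{L,0}),\dots,
d^{k-1}(z^{L,k+1}-z^{L,0})\big)\big\|_\infty
\end{equation}
for $0\le\ell\le k<L$. Here $d^j$ denotes the detail coefficients at level
$j$, and $C$ does not depend on $\ell,k$. The purpose of this note is to give
a simpler proof of \eqref{eq:main}, with no loss in the constant.

\subsection{Related Work}

The only earlier proof of \eqref{eq:main} that we know of is the one in
\cite{DL22}. It rests on four auxiliary results. The search spaces are shown
to be nested (Lemma~1), and the hypotheses on $F$ are transferred to a reduced
objective function at each level (Proposition~2). Minimizers over two compact
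convex sets are compared by Taylor's formula (Lemma~2). That comparison is
applied, for each pair $(\ell,k)$, to a new function and two new sets in the
coordinates of level $k$, and the resulting constants are made uniform through
a two-sided bound on the prediction operators, called \emph{Property S}
(Proposition~3). The theorem is then obtained by constructing a comparison
point for each pair of levels and enlarging the compact set to contain these
points.

We work instead with the first order optimality conditions in $\R^N$, and
evaluate the Hessian at a single point between the two solutions. The reduced
functions, the auxiliary sets, the comparison of function values and
Property~S are then unnecessary.

The underlying principle is classical. Using the orthogonality of a residual
to bound a Galerkin error by an approximation error is the idea of C\'ea's
lemma \cite{Cea64} (see also \cite[Section~2.4]{Ciarlet78}). Ciarlet, Schultz
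and Varga \cite{CSV69} treated monotone nonlinear operators, and a recent
version for two nested Galerkin solutions appears in \cite[Section~2]{FN26}.
Linearization by the mean value theorem is also a standard device in that
field. The usual nonlinear C\'ea lemma gives the ratio of the upper and lower
bounds of the Hessian as its constant, whereas \cite{DL22} obtains the square
root of this ratio. We avoid that loss by using a single quotient in place of
the two bounds. It is the max-norm analogue of the reciprocal of Gustafson's
operator cosine \cite{Gustafson68}. Our contribution is to combine these ideas
into a direct proof of \eqref{eq:main}.

Other multilevel methods, such as MG/OPT \cite{Nash00} and the coarse-to-fine
scheme of \cite{RMF25}, discretize the objective function anew at each level,
so their analysis concerns different auxiliary problems.

Section~\ref{sec:mrf} fixes the notation for Harten's MRF.
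Section~\ref{sec:mropt} describes MR/OPT and proves \eqref{eq:main} and the
convergence rates. Section~\ref{sec:constant}, which these proofs do not use,
discusses the constant, and Section~\ref{sec:conclusions} concludes.

\section{Harten's Multiresolution Framework} \label{sec:mrf}

Let $L\ge1$ and $N_0<N_1<\dots<N_L=N$. A \emph{linear MRF} \cite{Harten96} is
given by linear maps $D_{j+1}^j:\R^{N_{j+1}}\to\R^{N_j}$ (\emph{decimation})
and $P_j^{j+1}:\R^{N_j}\to\R^{N_{j+1}}$ (\emph{prediction}) such that
\begin{equation} \label{eq:consistency}
D_{j+1}^jP_j^{j+1}=I,\qquad 0\le j<L.
\end{equation}
We write $P_k^j:=P_{j-1}^j\cdots P_k^{k+1}$, with $P_k^k=I$.

For $z\in\R^N$, put $z^L:=z$ and $z^j:=D_{j+1}^jz^{j+1}$. By
\eqref{eq:consistency}, the \emph{prediction error} $z^{j+1}-P_j^{j+1}z^j$
lies in the kernel of $D_{j+1}^j$. Its coordinates in a fixed basis of this
kernel are the \emph{details} $d^j(z)\in\R^{N_{j+1}-N_j}$. Since $z^j$ and
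$d^j(z)$ determine $z^{j+1}$, each \emph{multiresolution transform}
\[
M_{\ell,L}z:=\big(z^\ell,d^\ell(z),\dots,d^{L-1}(z)\big)
\]
is a linear bijection of $\R^N$. We measure the effect of the details on the
data by
\begin{equation} \label{eq:mu}
\mu:=\max_{0\le\ell<L}\ \max\big\{\|M_{\ell,L}^{-1}(0,d)\|_\infty:\
d\in\R^{N-N_\ell},\ \|d\|_\infty=1\big\}.
\end{equation}

The data that can be predicted from level $k$ form the subspace
\begin{equation} \label{eq:Vk}
V_k:=P_k^L(\R^{N_k})=\{z\in\R^N:\ d^j(z)=0\ \text{ for } k\le j<L\}.
\end{equation}
Indeed, if these details vanish, then $z=P_k^Lz^k$. Conversely, if
$z=P_k^L\varepsilon$, then \eqref{eq:consistency} gives $z^j=P_k^j\varepsilon$
for $j\ge k$, so these details vanish. In particular $z^k=\varepsilon$, hence
$P_k^L$ is injective. Notice that $V_0\subset V_1\subset\dots\subset V_L=\R^N$.

\subsection{The Interpolatory Case} \label{sec:interp}

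This case is needed only for the convergence rates. Fix an odd degree $n$ and
an integer $J_0\ge n$. The data at level $j$ are values on the uniform grid
$\cG^j\subset[0,1]$ of spacing $h_j=2^{-j}/J_0$. Decimation is restriction from
$\cG^{j+1}$ to $\cG^j$. Prediction keeps the values on $\cG^j$ and, at each new
node, evaluates the polynomial of degree at most $n$ that interpolates the data
at the $n+1$ nearest nodes of $\cG^j$. The details are the prediction errors at
the new nodes. The schemes of \cite{DL22} correspond to $n=1,3,5$, and their
tensor products are used on $[0,1]^2$.

If $z$ consists of the values of a function $f\in\cC^{n+1}$ on the finest
grid, then
\begin{equation} \label{eq:decay}
\|d^j(z)\|_\infty\le c_f\,h_{j+1}^{n+1},\qquad 0\le j<L,
\end{equation}
where $c_f$ depends only on $n$ and on the derivatives of $f$ of order $n+1$.
In 1D this is Lagrange's remainder formula: the interpolation nodes lie within
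distance $2nh_{j+1}$ of the new node, so we can take
$c_f=(2n)^{n+1}\|f^{(n+1)}\|_\infty/(n+1)!$. In 2D, let $Q_x$ and $Q_y$ denote
the 1D operator $P_j^{j+1}D_{j+1}^j$ acting in each variable. The prediction
error is obtained by applying
\[
I-Q_xQ_y=(I-Q_x)+Q_x(I-Q_y)
\]
to $z^{j+1}$. Since $\|Q_x\|_\infty$ is bounded in terms of $n$ alone,
\eqref{eq:decay} follows from the 1D case.\footnote{The same argument applies
if the details at the cell centers are defined by $(I-Q_x)(I-Q_y)$.}

\section{MR/OPT: The distance between sub-optimal solutions} \label{sec:mropt}

From now on, $F\in\cC^2(\R^N,\R)$ is coercive (i.e.\ $F(z)\to+\infty$ as
$\|z\|_\infty\to\infty$) and $\nabla^2F$ is positive definite everywhere.
Starting from any $z^{L,0}\in\R^N$, MR/OPT computes, for $k=0,\dots,L$,
\begin{equation} \label{eq:algorithm}
\varepsilon_*^k:=\argmin\{F(z^{L,k}+P_k^L\varepsilon),\
\varepsilon\in\R^{N_k}\},\qquad
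z^{L,k+1}:=z^{L,k}+P_k^L\varepsilon_*^k .
\end{equation}
Each step is well defined. Being coercive and strictly convex, $F$ has exactly
one minimizer on the affine space $z^{L,k}+V_k$, and $P_k^L$ is injective.
Since $V_L=\R^N$, we have $z^{L,L+1}=z_{\min}$. We shall use two properties of
the iterates:
\begin{equation} \label{eq:facts}
\text{(a)}\quad z^{L,k+1}-z^{L,0}\in V_k,\qquad\qquad
\text{(b)}\quad \nabla F(z^{L,k+1})\perp V_k .
\end{equation}
Property (a) holds because the corrections at the levels $0,\dots,k$ all lie
in $V_k$. Property (b) is the first order condition in \eqref{eq:algorithm}.

\subsection{The Error Estimate} \label{sec:theory}

Let $K$ be the convex hull of $z^{L,1},\dots,z^{L,L+1}$, and define
\begin{equation} \label{eq:gamma}
\gamma:=\max_{\xi\in K}\ \max_{x\ne0}\
\frac{\|x\|_\infty\,\|\nabla^2F(\xi)x\|_1}{x^T\nabla^2F(\xi)x}.
\end{equation}
The maximum exists, since the quotient is unchanged when $x$ is rescaled and
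is continuous on the compact set $K\times\{\|x\|_\infty=1\}$.

\begin{theorem} \label{thm:main}
For $F$ as above and any linear MRF, the estimate \eqref{eq:main} holds for
all $0\le\ell\le k\le L$, with $C=\gamma\mu$.
\end{theorem}

\begin{proof}
Let $e:=z^{L,k+1}-z^{L,\ell+1}$, and let $\delta$ be the vector of details on
the right-hand side of \eqref{eq:main}. We may assume that $e\neq0$, so that
$\ell<k$. Writing $e=(z^{L,k+1}-z^{L,0})-(z^{L,\ell+1}-z^{L,0})$, we see from
(\ref{eq:facts}a) and \eqref{eq:Vk} that
$M_{\ell,L}e=(e^\ell,\delta,0,\dots,0)$. Hence
\[
r:=M_{\ell,L}^{-1}(0,\delta,0,\dots,0)\qquad\text{satisfies}\qquad
e-r\in V_\ell\subset V_k .
\]
By (\ref{eq:facts}b), the function
$t\mapsto(e-r)^T\nabla F(z^{L,\ell+1}+te)$ vanishes at $t=0$ and at $t=1$.
Rolle's theorem gives $(e-r)^THe=0$, where $H=\nabla^2F(\xi)$ for some
$\xi\in K$. Therefore, by \eqref{eq:gamma} and H\"older's inequality,
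\[
\|e\|_\infty\|He\|_1\le\gamma\,e^THe=\gamma\,r^THe
\le\gamma\,\|r\|_\infty\|He\|_1 .
\]
Since $He\ne0$, we conclude that
$\|e\|_\infty\le\gamma\|r\|_\infty\le\gamma\mu\|\delta\|_\infty$.
\end{proof}

\begin{remark}
The bound $\|e\|_\infty\le\gamma\|r\|_\infty$ uses only that $e-r\in V_\ell$.
Minimizing over all such $r$ gives
\[
\|z^{L,k+1}-z^{L,\ell+1}\|_\infty\le
\gamma\,\operatorname{dist}_\infty(z^{L,k+1},\,z^{L,0}+V_\ell),
\]
so the same lines also prove the estimate of \cite[Proposition~3]{DL22}.
\end{remark}

The case $k=L$ gives the convergence rates of \cite[Corollary~1]{DL22}.

\begin{corollary} \label{cor:rates}
In the setting of Section~\ref{sec:interp}, suppose that $z_{\min}-z^{L,0}$
consists of the values of a function $f\in\cC^{n+1}$ on the finest grid. Let
$B:=\max\{\gamma\mu c_f,\ J_0^{n+1}\|f\|_\infty\}$. Then, for $0\le\ell<L$,
\begin{enumerate}
\item $\|z_{\min}-z^{L,\ell+1}\|_\infty\le\gamma\mu c_f\,h_{\ell+1}^{n+1}$,
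\item $\|z^{L,\ell+1}-z^{L,\ell}\|_\infty\le2B\,h_\ell^{n+1}$,
\item $\|\varepsilon_*^\ell\|_\infty\le2B\,h_\ell^{n+1}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Item 1 is Theorem~\ref{thm:main} with $k=L$, combined with \eqref{eq:decay}.
Together with $\|z_{\min}-z^{L,0}\|_\infty\le\|f\|_\infty$, it shows that
$\|z_{\min}-z^{L,m}\|_\infty\le Bh_m^{n+1}$ for $0\le m\le L$. The triangle
inequality then gives item 2. Item 3 follows because $\varepsilon_*^\ell$ is
the restriction of $P_\ell^L\varepsilon_*^\ell=z^{L,\ell+1}-z^{L,\ell}$ to the
grid of level $\ell$.
\end{proof}

\section{On the Size of the Constant} \label{sec:constant}

The value of $C$ is an essential part of \eqref{eq:main}. If the details in
\eqref{eq:main} vanish, then both solutions minimize $F$ on $z^{L,0}+V_\ell$,
so they coincide. As there are finitely many pairs $(\ell,k)$, this already
shows that some constant exists, but gives no control over it. We therefore
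compare our constant with the one produced by the proof in \cite{DL22}, namely
\[
C_0=\tilde C\,\frac{d_2^2}{d_1^2}\sqrt{\frac{\rho_{\max}}{\rho_{\min}}}.
\]
Here $\tilde C$ is an upper bound for the norms $\|M_{\ell,L}^{-1}\|_\infty$,
and $0<d_1\le d_2$ are the constants of Property~S,
\begin{equation} \label{eq:S}
d_1\|\varepsilon\|_\infty\le\|P_\ell^k\varepsilon\|_\infty\le
d_2\|\varepsilon\|_\infty,\qquad \ell<k,\quad\varepsilon\in\R^{N_\ell}.
\end{equation}
The numbers $\rho_{\min}$ and $\rho_{\max}$ are the extreme values of
$x^T\nabla^2F(\xi)x$ for $\|x\|_\infty=1$ and $\xi$ in a compact convex set
that contains the iterates and the comparison points. That set contains $K$.

\begin{proposition} \label{prop:constant}
The constant of Theorem~\ref{thm:main} has the following properties.
\begin{enumerate}
\item $\gamma\le\sqrt{\rho_{\max}/\rho_{\min}}$ and $\mu\le\tilde C$. Hence
$\gamma\mu\le(d_1/d_2)^2C_0\le C_0$.
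\item For every symmetric positive definite $A\in\R^{N\times N}$, $N\ge2$,
there are a quadratic function $F$ with Hessian $A$, an initial guess and a
linear MRF for which Theorem~\ref{thm:main} fails with any $C<\gamma\mu$.
\end{enumerate}
\end{proposition}

\begin{proof}
For item 1, $\mu\le\tilde C$ is clear from \eqref{eq:mu}. Let
$H=\nabla^2F(\xi)$ with $\xi\in K$, let $\|x\|_\infty=1$, and choose
$s\in\{-1,1\}^N$ with $s^THx=\|Hx\|_1$. The Cauchy--Schwarz inequality for the
inner product defined by $H$ gives
\[
\frac{\|Hx\|_1}{x^THx}=\frac{s^THx}{x^THx}\le\sqrt{\frac{s^THs}{x^THx}}
\le\sqrt{\frac{\rho_{\max}}{\rho_{\min}}}.
\]

For item 2, notice that $\gamma$ depends only on $A$ when $\nabla^2F\equiv A$.
Let $x$ attain the maximum in \eqref{eq:gamma}, with $\|x\|_\infty=1$, and
choose $s\in\{-1,1\}^N$ with $s^TAx=\|Ax\|_1>0$. Take $L=1$, $N_0=N-1$, and any
$P_0^1$ whose range is the hyperplane $(Ax)^\perp$. Every $z\in\R^N$ can be
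written uniquely as
\[
z=P_0^1z^0+d^0(z)\,s,
\]
and this defines a linear MRF with $\mu=\|s\|_\infty=1$. Taking $z=x$ and
multiplying by $(Ax)^T$, we get $d^0(x)=x^TAx/\|Ax\|_1=1/\gamma$. Now let
$F(z)=\frac12(z-x)^TA(z-x)$ and $z^{1,0}=0$. Since $\nabla F(0)=-Ax\perp V_0$,
we have $z^{1,1}=0$, while $z^{1,2}=z_{\min}=x$. For $(\ell,k)=(0,1)$, the
estimate \eqref{eq:main} reads $1\le C/\gamma$.
\end{proof}

\begin{remark}
The values of $F$ do not increase along \eqref{eq:algorithm}, so $K$ lies in
the compact convex set $\{z:F(z)\le F(z^{L,0})\}$. Taking the maximum in
\eqref{eq:gamma} over this set gives a constant that does not refer to the
computed iterates.
\end{remark}

\section{Conclusions And Perspectives} \label{sec:conclusions}

The error estimate for MR/OPT follows from the two properties in
\eqref{eq:facts}. The first identifies the details of the difference between
two sub-optimal solutions. The second, through Rolle's theorem, shows that
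these details control the whole difference.

As in \cite{DL22}, the constant is independent of the two levels being
compared, but it depends on $F$ and may grow when the finest grid is refined.
Proposition~\ref{prop:constant} shows that $\gamma\mu$ cannot be improved for
general linear frameworks. Better bounds would have to use the relation between
a particular objective function and its prediction operators, a question that
we do not address here.

\appendix

\section{On Property S and the number of levels}

Section~2 of \cite{DL22} states that Property~S provides a bound $\tilde C$
independent of $L$. Whenever such a bound holds, it also bounds $\mu$. However,
when the max-norm is taken over the details of all levels together, it does not
follow from Property~S, as a familiar example with the Faber--Schauder basis
shows.

Take the 1D interpolatory MRF with $n=1$, for which \eqref{eq:S} holds with
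$d_1=d_2=1$. The vector with zero coarse part and all details equal to $1$
consists of the values of $\sigma_0+\dots+\sigma_{L-1}$, where $\sigma_j$ is
the piecewise linear function equal to $0$ on $\cG^j$ and to $1$ on
$\cG^{j+1}\setminus\cG^j$. Each $\sigma_j$ has mean $1/2$, and the sum attains
its maximum on $\cG^L$. Hence $\tilde C\ge\mu\ge L/2$.

This does not affect the validity of \eqref{eq:main}, where $L$ is fixed.
Moreover, the growth of $\mu$ can be kept out of the convergence rates. In the
setting of Corollary~\ref{cor:rates}, put $z=z_{\min}-z^{L,0}$. For $k=L$, the
vector $r$ in the proof of Theorem~\ref{thm:main} is
\[
r=z-P_\ell^Lz^\ell=\sum_{j=\ell}^{L-1}P_{j+1}^L\big(z^{j+1}-P_j^{j+1}z^j\big).
\]
If $d_2\ge1$ satisfies the upper bound in \eqref{eq:S}, then \eqref{eq:decay}
gives
\[
\|r\|_\infty\le d_2\,c_f\sum_{j\ge\ell}h_{j+1}^{n+1}
\le\tfrac43\,d_2\,c_f\,h_{\ell+1}^{n+1}.
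\]
Since $\|z_{\min}-z^{L,\ell+1}\|_\infty\le\gamma\|r\|_\infty$,
Corollary~\ref{cor:rates} also holds with $\frac43d_2$ in place of $\mu$.

\end{document}
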